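# Pre-scheduled random arrivals with unordered interarrival times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the arrival process $i+\sigma\xi_i$, $i\in\mathbb Z$, where the i.i.d. delays $\xi_i$ have finite variance and a density $f$ of bounded variation. The process is observed for a time $T\ge\sigma$, and the order of its interarrival times is forgotten. As $\sigma\to\infty$, these data become indistinguishable in total variation from the same number of independent interarrival times conditioned to add up to $T$. We prove this for $T\le\sigma^{3-\delta}$ and, if the delays have an exponential moment, for $T\le\exp(\sigma^c)$. The distance from Poisson data with the same number of arrivals is $2\Phi\big(\frac{\sqrt T}{2\sigma}\int f^2\big)-1+o(1)$, where $\Phi$ is the standard normal distribution function. For $T$ of order $\sigma^2$, Greenwood's test is asymptotically most powerful among all tests of this hypothesis that ignore the order. If the order is kept, $T\gg\sigma$ already suffices to detect the schedule.

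**Keywords:** Scheduled arrivals, spacings, total variation, air-traffic congestion.

## 1 Introduction

This paper determines what the histogram of the interarrival times reveals about a scheduled stream of arrivals.

Guadagni, Ndreca and Scoppola [7] model air traffic by *pre-scheduled random arrivals* (PSRA): client $i$ is expected at time $i$ and suffers an independent delay of size $\sigma\gg1$. They show that the process looks Poissonian on short intervals, while its negative autocorrelation makes the queue much shorter. They remark that the empirical support for the Poisson hypothesis comes from short time scales.

Studies of interarrival times such as [15] have another feature. They use many data, but they examine the empirical distribution of the gaps, and so discard their order. Lancia and Lulli [9] warn that a good exponential fit does not establish the Poisson hypothesis. Could a better analysis of the same data find the schedule? We allow the statistician to know every gap exactly and to apply any symmetric function to them.

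We answer this for delays with finite variance and a density of bounded variation, which include the Gaussian, uniform and exponential laws. Throughout, the observation time is $T\ge\sigma$, and models are compared conditionally on the number of arrivals, as is usual when the rate is unknown.

First, the autocorrelation is invisible. The unordered gaps are asymptotically those of a renewal process. This holds for $T\le\sigma^{p+1-\delta}$ if the delays have a moment of order $p\ge2$, and for $T\le\exp(\sigma^c)$ if they have an exponential moment (Theorem 3.4).

Second, the unordered gaps separate from Poisson gaps exactly on the scale $T\asymp\sigma^2$. We find the limiting distance and an optimal test (Theorem 4.1). For $\sigma\log\sigma\ll T\ll\sigma^2$, no test on these data sees the schedule, although the critically loaded queue is already of smaller order than the Poisson one (Corollary 4.2).

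The law of a single gap is classical: see Lewis [10] for large dispersion and Nelsen and Williams [12] for the general formula. Symmetric tests on spacings have been studied for i.i.d. samples from a nearly uniform density. Chibisov [4] and Lockhart [11] showed that they are powerless against contiguous alternatives. Sethuraman and Rao [14] showed that Greenwood's statistic [6] is the most efficient among sums of a regular function of the spacings. Our alternative is dependent, and its ordered law is asymptotically singular to the Poisson law when $T\gg\sigma$.

The results closest to Theorem 3.4 that we know are the following. Han and Niles-Weed [8] compare a shuffled sequence of independent, differently distributed variables with an i.i.d. one. De Bernardini, Gallesco and Popov [2] do the same for a Markov chain whose transition density is Hölder continuous and uniformly close to equilibrium. Neither applies here. The PSRA gaps have a memory of length $\sigma$, and their sum fluctuates much less than an independent sum.

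Our proof starts from renewal gaps and rearranges them into PSRA traffic by weighted sampling without replacement. Such sequential sampling is familiar from the study of permanents [1, 13]. It works here because the dependence on the past makes the weights almost affine in the gap length, and the average of an affine function over the unused gaps is known exactly.

Section 2 describes the model and the law of one gap. Section 3 contains the rearrangement. Section 4 treats the Poisson hypothesis and the queue, and Section 5 lists open problems.

## 2 Description of the model: the interarrival times

Client $i\in\mathbb Z$ arrives at time $t_i=i+\sigma\xi_i$.

**Assumption 2.1.** *The $\xi_i$ are i.i.d. with finite variance. Their density $f$ does not depend on $\sigma$, is right-continuous, and has total variation $V<\infty$ on $\mathbb R$.*

Let $f_i(t)=\sigma^{-1}f((t-i)/\sigma)$. The rate $\lambda=\sum_if_i$ has period 1 and mean 1. Writing $\operatorname{var}_I$ for the variation on an interval $I$, we have
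$$f_i\le \frac V\sigma,\qquad \sum_i\operatorname{var}_If_i\le\frac{(|I|+1)V}\sigma,\qquad|\lambda-1|\le\frac{2V}\sigma.\tag{2.1}$$
Positive constants $c,C$ depend only on $f$ and may change from line to line.

The number $N(I)$ of arrivals in $I$ is a sum of independent indicators. Since $\sum_iP(t_i\le s)P(t_i>s)\le2\sigma E|\xi_0|+1$ for all $s$,
$$|EN(I)-|I||\le1,\qquad\operatorname{Var}N(I)\le C\min(|I|+1,\sigma).\tag{2.2}$$

The *gap* of an arrival is the time until the next one. Its density, averaged over a period, is
$$\mu(x)=\int_0^1\sum_{i\ne j}f_i(s)f_j(s+x)\prod_{l\ne i,j}\Big(1-\int_s^{s+x}f_l\Big)\,ds.\tag{2.3}$$
There is on average one arrival per period, and the gaps tile the line. Hence
$$\int\mu=\int x\mu(x)\,dx=1.\tag{2.4}$$
We put
$$h(x)=e^x\mu(x),\qquad\bar\mu(x)=\int_x^\infty\mu,\qquad a=\frac1\sigma\int f^2,\qquad L(x)=1-2x+\frac{x^2}2.$$
Under the exponential law, $L$ has mean 0 and variance 1.

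Let $\tau_1<\dots<\tau_N$ be the arrivals in $(0,T)$. Put $\tau_0=0$, $\tau_{N+1}=T$, $n=N+1$ and $X_k=\tau_{k+1}-\tau_k$. The data are the **multiset** $\{X_0,\dots,X_N\}$. We compare three laws for it, and in all three $N$ has its PSRA distribution.

- $P_{\rm sch}$ is the PSRA law.
- Under $P_{\rm ren}$, given $N$, the $X_k$ are i.i.d. with density $\mu$, conditioned on $\sum X_k=T$.
- $P_{\rm Poi}$ is defined likewise with density $e^{-x}$. This is the Poisson process conditioned to have $N$ arrivals.

On the simplex $\sum x_k=T$, the last two models have ordered densities
$$\frac{N!}{T^N}\,\frac{\prod_{k=0}^Nh(x_k)}{Z_N}\qquad\text{and}\qquad\frac{N!}{T^N},\tag{2.5}$$
where $Z_N$ is a normalization. If $Z_N=0$, we use the second density for both.

**Conventions.** Let $T\ge\sigma$ and $K=\log^2T$. On functions on $[0,K]$ we use the submultiplicative norm
$$\|\varphi\|=\sup|\varphi|+\operatorname{var}\varphi.$$
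We write $x\lesssim y$, or $x=O^*(y)$, if $|x|\le CK^Cy$. For functions this refers to the norm. In the lemmas, $\sigma$ is large and $K\le\sigma^{c_0}$, with $c_0$ so small that each of the finitely many quantities $O^*(\sigma^{-1/8})$ below tends to zero.

An event is *very likely* if its probability is at least $1-e^{-cK}$. An intersection of $T^C$ such events is again very likely.

We use Freedman's inequality [5], which contains Bernstein's. If a martingale starts at 0, has increments bounded by 2, and has total conditional variance at most $v$, then its limit $S$ satisfies
$$P(|S|\ge y)\le2e^{-y^2/(2v+2y)}.\tag{2.6}$$

We first need the expansion of $\mu$ in the norm above.

**Lemma 2.2.** *We have $\mu(x)\le2e^{-3x/4}$ for all $x$, and*
$$h=1-aL+O^*(\sigma^{-2}).$$
*The expansion holds for any choice of $K\in[1,\sigma^{c_0}]$.*

*Proof.* By (2.1), the integrand in (2.3) is at most $(1+2V/\sigma)^2e^{-x+4Vx/\sigma}$. This gives the first claim.

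Fix $s$ and put $y_i(x)=\int_s^{s+x}f_i$, $\eta=\lambda-1$ and $\alpha=\sum_if_i(s)^2$. By (2.1), $\|y_i\|\lesssim\sigma^{-1}$, $\sum_i\|y_i\|\lesssim1$, and
$$\sum_i\|f_i(s+\cdot)-f_i(s)\|+\sum_i\|y_i-xf_i(s)\|\lesssim\sigma^{-1}.$$
The integrand in (2.3), multiplied by $e^x$, is
$$e^x\prod_l(1-y_l)\left[\sum_i\frac{f_i(s)}{1-y_i}\sum_j\frac{f_j(s+x)}{1-y_j}-\sum_i\frac{f_i(s)f_i(s+x)}{(1-y_i)^2}\right].$$
Expand in power series. Up to $O^*(\sigma^{-2})$, the factor before the bracket is $1-\int_s^{s+x}\eta-\alpha x^2/2$, and the three sums are $1+\eta(s)+\alpha x$, $1+\eta(s+x)+\alpha x$ and $\alpha$. The expression therefore equals
$$1+\eta(s)+\eta(s+x)-\int_s^{s+x}\eta-\alpha L(x)+O^*(\sigma^{-2}).$$
On integrating over $s\in[0,1]$, the terms in $\eta$ vanish and $\alpha$ becomes $a$. ∎

**Lemma 2.3.** *Suppose that $|N-T|\le K\sqrt\sigma$. Then $|\log Z_N|\lesssim\sigma^{-1/2}$. Moreover, under either density in (2.5), $\tau_{\lfloor n/2\rfloor}$ has a density bounded by $C/\sqrt T$.*

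*Proof.* We use the local limit theorem of [3, Theorem 1.1]. For i.i.d. variables with mean 0, variance 1, third absolute moment $\beta_3$ and density bounded by $M$, the density of the normalized sum of $n$ terms is uniformly within $CM^2\beta_3/\sqrt n$ of the normal density.

Let $\beta=n/T$, so that $|\beta-1|\lesssim T^{-1/2}$. Define the probability densities $\nu_0(x)=\beta e^{-\beta x}$ and $\nu=\nu_0h/z$. Then
$$Z_N=z^n\,\nu^{*n}(T)/\nu_0^{*n}(T).$$
By (2.4), $\mu-e^{-x}$ integrates affine functions to zero. By Lemma 2.2, $\int e^{x/2}|\mu-e^{-x}|\,dx\lesssim\sigma^{-1}$. Since $z\nu-\nu_0=\beta e^{(1-\beta)x}(\mu-e^{-x})$, Taylor's formula gives $z=1+O^*(1/(\sigma T))$. It also shows that $\nu$ has mean $\beta^{-1}+O^*(1/(\sigma\sqrt T))$ and variance $\beta^{-2}+O^*(1/\sigma)$.

Both densities are at most $Ce^{-x/2}$. So the local limit theorem shows that $\nu^{*n}(T)$ and $\nu_0^{*n}(T)$ both equal $\beta(2\pi n)^{-1/2}(1+O^*(\sigma^{-1/2}))$. This proves the first claim.

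The density of $\tau_k$ is $\nu^{*k}(s)\nu^{*(n-k)}(T-s)/\nu^{*n}(T)$, or the same with $\nu_0$. The same theorem bounds it for $k=\lfloor n/2\rfloor$. ∎

For an interval $I$, let $Y_I(x)$ be the number of PSRA arrivals in $I$ whose gap exceeds $x$. Let $M_I$ be the restriction to $(0,K]$ of the signed measure
$$\sum_{\text{arrivals }s\in I}\delta_{\operatorname{gap}(s)}-|I|\,\mu.$$
Writing $\varphi$ as a difference of monotone functions, we get
$$|M_I(\varphi)|\le4\|\varphi\|\sup_{0\le x\le K}\big|Y_I(x)-|I|\bar\mu(x)\big|.\tag{2.7}$$

**Lemma 2.4.** *For all bounded intervals $I$ and all $x\ge0$,*
$$\big|EY_I(x)-|I|\bar\mu(x)\big|\le1,\qquad\operatorname{Var}Y_I(x)\le|I|+x+1.$$
*It is very likely that*
$$|M_I(\varphi)|\lesssim\|\varphi\|\sqrt{|I|+1}\quad\text{for all intervals }I\subset[0,T]\text{ and all }\varphi.\tag{2.8}$$

*Proof.* The formula for the mean follows from periodicity.

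Inserting a point changes $Y_I(x)$ by at most 1, and does not change it unless the point lies in $I+[0,x]$. Reveal the $t_i$ one at a time. The martingale increment due to $t_i$ is bounded by 2 and has conditional variance at most $P(t_i\in I+[0,x])$. Summing gives the variance bound.

Apply (2.6) to intervals with integer endpoints and to $x$ in a grid of mesh $1/T$. Monotonicity in $I$ and $x$, together with (2.7), gives (2.8). ∎

## 3 Unordered interarrival times: the renewal approximation

Let $\mathcal A_t=\{i:t<t_i<T\}$. Let $\mathcal F_k$ be generated by $\mathcal A_0$ and by the times and labels of the first $k$ arrivals in $(0,T)$. The *state* at step $k$ is $(\tau_k,\mathcal A_{\tau_k})$.

For a state $(t,\mathcal B)$, put
$$R=T-t,\qquad m=|\mathcal B|,\qquad\pi_i=\int_t^Tf_i,\qquad g_i(x)=\frac{f_i(t+x)}{\pi_i},\qquad\rho_i(x)=\int_0^xg_i.$$
Clients with $\pi_i=0$ have $f_i=0$ on $[t,T)$ and are ignored.

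Given $\mathcal F_k$, the remaining times $t_i-t$, $i\in\mathcal B$, are independent with densities $g_i$ on $(0,R)$. Let $p$ be the density of the next gap, and let $q$ be its counterpart for $m$ uniform points:
$$p(x)=\sum_{i\in\mathcal B}g_i(x)\prod_{j\in\mathcal B\setminus\{i\}}(1-\rho_j(x)),\qquad q(x)=\frac mR\Big(1-\frac xR\Big)^{m-1}.$$
Define the weight $w=p/(qh)$ where the denominator is positive, and $w=0$ elsewhere. A subscript $k$ refers to the state at step $k$. Let $\hat\mu_k$ be the empirical distribution of the $m_k+1$ gaps $X_k,\dots,X_N$.

**The rearrangement.** We construct an artificial arrival history.

1. Draw $\mathcal A_0$ with its PSRA law. Given $N=|\mathcal A_0|$, draw the multiset of gaps as in $P_{\rm ren}$.
2. At step $k<N$, choose $X_k$ among the unused gaps with probability proportional to $w_k$.
3. Label the new arrival according to its PSRA conditional law, given the history and $X_k$.

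If at some step all weights vanish, finish the ordering arbitrarily. The multiset of gaps of this history has law exactly $P_{\rm ren}$.

Consider a history with $Z_N>0$, all $h(X_k)>0$, and positive PSRA density. Apart from the factors for $\mathcal A_0$ and for the labels, which are common to both models, its PSRA density is $\prod_{k<N}p_k(X_k)$. Its artificial density is
$$(N+1)!\,\frac{N!}{T^N}\frac{\prod_{k\le N}h(X_k)}{Z_N}\prod_{k<N}\frac{w_k(X_k)}{(N-k+1)\,\hat\mu_k(w_k)}.$$
Since $\prod_{k<N}q_k(X_k)=N!/T^N$, the ratio of the PSRA density to the artificial one is
$$W=\frac{Z_N}{h(X_N)}\prod_{k<N}\hat\mu_k(w_k).\tag{3.1}$$

Two laws with Hellinger affinity $\varrho$ satisfy $d_{TV}^2\le2(1-\varrho)$, and $W^{-1/2}\ge1-\frac12\log W$. Passing from histories to multisets can only decrease the distance. So, for any event $G$ on which (3.1) holds,
$$d_{TV}(P_{\rm sch},P_{\rm ren})^2\le2P(G^c)+E[\mathbf 1_G\log W].\tag{3.2}$$
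Here, and in the rest of this section, $P$ and $E$ refer to the true PSRA process.

To estimate (3.2), fix $\ell\ge\sigma$ and put
$$\zeta=P(\sigma|\xi_0|\ge\ell),\qquad B=\sqrt\ell+T\zeta,\qquad r=\sigma^{1/4}.$$
For a state with $R\ge r$, let
$$H=\sum_{i\in\mathcal B}\rho_i,\qquad u=\sum_{i\in\mathcal B}g_i(0)-1,\qquad\varepsilon=\frac1\sigma+\frac1R,$$
$$d_i=\operatorname{var}_{[0,K]}g_i+\min\big(g_i(0),g_i(0)^2\big),\qquad D=\sum_{i\in\mathcal B}d_i.$$
The quantity
$$\Delta=D+\min(|u|,u^2)+\varepsilon$$
will measure the distance of $w$ from an affine function.

From $\|g_i\|\le g_i(0)+2\operatorname{var}g_i$ we get $\min(\|g_i\|,\|g_i\|^2)\le4d_i$. Since $\rho_i(K)\le\min(1,K\|g_i\|)$,
$$\|g_i\|\rho_i(K)\le4Kd_i,\qquad\rho_i(K)^2\le4K^2d_i.\tag{3.3}$$

Let $J=[t+2\ell,T-2\ell]$ and $J'=[t+3\ell,T-3\ell]$; these intervals may be empty. We call the state *regular* if $R\ge r$ and

- **(a)** $|m-R|\le K\sqrt{\min(R,\sigma)}$;
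- **(b)** $H(x)\ge x-1$ on $[0,K]$, and $H(K)\le3K$;
- **(c)** $\sum_i\big|\mathbf 1_{\{i\in\mathcal B\}}/\pi_i-1\big|\int_Jf_i\le KB$.

Sums over steps reduce to deterministic times. Indeed, conditioning on $t_j$ shows that, for $\Psi\ge0$,
$$E\sum_{k=0}^N\Psi(\tau_k,\mathcal A_{\tau_k})=E\Psi(0,\mathcal A_0)+\int_0^T\sum_jf_j(t)\,E\Psi(t,\mathcal A_t\setminus\{j\})\,dt.\tag{3.4}$$

**Lemma 3.1.** *Fix $t\in[0,T-r]$. Let $\mathcal B$ be $\mathcal A_t$, or $\mathcal A_t$ with one fixed client removed. Then $E\Delta\lesssim\varepsilon$, and $(t,\mathcal B)$ is very likely regular.*

*Proof.* The events $\{i\in\mathcal B\}$ are independent, with probabilities $\pi_i$ except for the removed client. Hence
$$ED\le\frac{(K+1)V}\sigma+\sum_i\min\Big(f_i(t),\frac{f_i(t)^2}{\pi_i}\Big).$$
Put $b_j=\int_{t+j}^{t+j+1}f_0$. Then $f_{-j}(t)\le2\max(b_j,\operatorname{var}_{[t,t+1]}f_{-j})$, so the last sum is at most $4V/\sigma+4\sum_jb_j^2/\pi_{-j}$.

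Divide $\mathbb Z$ into blocks of $\lfloor R\rfloor$ consecutive integers. Within one block, let $b^*=\max b_j$ and $S_j=\sum_{l\ge j}b_l$. We have $\pi_{-j}\ge S_j$ and $b_j\le\min(S_j,b^*)$. Therefore
$$\frac{b_j^2}{\pi_{-j}}\le\frac{2b^*b_j}{S_j+b^*}\le2b^*\log\frac{S_j+b^*}{S_{j+1}+b^*}.$$
The block thus contributes at most $2b^*\log(R+1)$. The sum of $b^*$ over the blocks is at most
$$\frac{\sum_jb_j}{\lfloor R\rfloor}+\sum_j|b_{j+1}-b_j|\le\frac1{\lfloor R\rfloor}+\frac V\sigma.$$
This proves $ED\lesssim\varepsilon$.

Write $u=u'+u''$, where $u'$ is the centered sum of the terms with $g_i(0)\le1$. Then $Eu'^2\le ED$. Since $|Eu|\le3V/\sigma$, we also have $E|u''|\le2ED+3V/\sigma$. As $\min(|u|,u^2)\le4u'^2+2|u''|$, it follows that $E\Delta\lesssim\varepsilon$.

Condition (a) is very likely by (2.2) and (2.6).

For (b), $H(x)$ is a sum of independent variables in $[0,1]$ with total mean $x+O^*(1/\sigma)$. The upper bound follows from (2.6). By (3.3), the sum $v$ of their second moments is $O^*(\varepsilon)$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives the Chernoff bound
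$$P\big(H(x)\le EH(x)-\tfrac14\big)\le e^{-1/(32v)}\le e^{-K}.$$
Apply this at the multiples of $1/2$ and use that $H$ is nondecreasing.

The terms in (c) are independent and lie in $[0,1]$. Their total mean is at most $1+2\sum_i(1-\pi_i)\int_Jf_i$. If $i\in(t+\ell,T-\ell)$, then $1-\pi_i\le\zeta$. Every other $i$ is at distance at least $\ell$ from $J$. Each of these two groups contributes at most $(T+1)\zeta$ to the sum. So the mean is at most $CB$, and (2.6) applies. ∎

**Lemma 3.2.** *For every regular state there is an affine function $A$ such that*
$$\|A\|\lesssim1,\qquad\|p/q-A\|\lesssim\Delta,\qquad\|w-A\|\lesssim\Delta.$$

*Proof.* Write $p/q=F_1F_2F_3$, with $F_1=pe^H$, $F_2=e^{x-H}$ and $F_3=e^{-x}/q$. All sums and products below are over $\mathcal B$.

We have $F_1=\sum_ig_iU_i$, where $U_i=e^{\rho_i}\prod_{j\ne i}(1-\rho_j)e^{\rho_j}$. The product over $j$ is nonnegative and nonincreasing. It equals 1 at $x=0$, and it is at least $1-\sum_j\rho_j(K)^2$ at $x=K$. By (3.3), $\|U_i-1\|\lesssim\rho_i(K)+\min(1,D)$. Using (3.3) again, and $\sum_i\|g_i\|\le1+|u|+2D$, we get
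$$\|F_1-1-u\|\lesssim D+(1+|u|+D)\min(1,D)\lesssim\Delta.\tag{3.5}$$
Next, $|H'-1-u|\le D$ almost everywhere on $[0,K]$, so
$$\|\log F_2+ux\|\le2KD.\tag{3.6}$$
Finally, let $v=m/R-1$. By (a), $v^2\lesssim1/R$, and expanding $\log q$ gives
$$\log F_3=v(x-1)+O^*(1/R).\tag{3.7}$$

Suppose that $\Delta\le K^{-4}$. Then $|u|\le\sqrt\Delta\le K^{-2}$. By (3.5)–(3.7), each factor has the form $F_j=1+A_j+O^*(\Delta)$, with $A_j$ affine and $\|A_j\|\lesssim\sqrt\Delta$. We take $A=1+A_1+A_2+A_3$.

Suppose instead that $\Delta>K^{-4}$, so that $1\lesssim\Delta$. We take $A=0$. Since $|u|\le1+\Delta$, (3.5) gives $\|F_1\|\lesssim\Delta$. By (b), $\|F_2\|\le e(1+K+H(K))\lesssim1$. By (3.7), $\|F_3\|\lesssim1$.

In both cases the first two bounds hold. The third follows because $\|1/h-1\|\lesssim1/\sigma\le\Delta$. ∎

Let $G$ be the event that all $X_k\le K$, that (2.8) holds, and that every state with $R_k\ge r$ is regular. The expected number of arrivals in $(0,T)$ with gap larger than $K$ is at most $(T+1)\bar\mu(K)$, and $P(X_0>K)\le e^{-K/2}$. Hence $G$ is very likely, by Lemmas 2.2, 2.4 and 3.1 and by (3.4).

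At a step $k$ with regular state, put
$$\varphi=w-A,\qquad\Theta_k=\frac{M_{J'}(\varphi)}{m+1},\qquad B_R=\begin{cases}\sqrt R,&R<\sigma,\\B,&R\ge\sigma.\end{cases}$$
At all other steps put $\Theta_k=0$. The variable $\Theta_k$ is the contribution of the distant future to the mean weight. The next lemma shows that it is nearly centered and that the other contributions are small.

**Lemma 3.3.** *At a step $k$ with regular state:*

1. *on $G$, $\ \hat\mu_k(w)-1=\Theta_k+O^*(\Delta B_R/R)$;*
2. *$E[\Theta_k\mid\mathcal F_k]=O^*(\Delta B_R/R)$;*
3. *$\Theta_k\ge-CK^C$.*

*Proof.* 1. Put $\psi=p/q-A$. Both $\hat\mu_k$ and $q$ have mean $R/(m+1)$. Therefore
$$\hat\mu_k(A)=\int_0^RAq.$$
By (b), $\int_K^Rp\le e^{1-K}$, and by (a), $q\le2e^{-x/2}$. Since $\int p=1$, we obtain
$$\hat\mu_k(A)-1=-\int_0^K\psi q+O(e^{-cK}).$$
Next, $w\mu=(A+\psi)e^{-x}$, and $\int_0^\infty A\,(e^{-x}-\mu)=0$ by (2.4). Hence
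$$\int_0^K\varphi\mu=\int_0^K\psi e^{-x}+O(e^{-cK}).$$
On $G$ the measure $\hat\mu_k$ is carried by $(0,K]$, and these two identities give
$$\hat\mu_k(w)-1=\int_{(0,K]}\varphi\,d(\hat\mu_k-\mu)+\int_0^K\psi\,(e^{-x}-q)\,dx+O(e^{-cK}).$$
By (a), (3.7) and Lemma 3.2, the second integral is $O^*(\Delta B_R/R)$. So is the last term, since $\Delta B_R/R\ge T^{-2}$.

For the first integral, note that on $(0,K]$ the measure $(m+1)(\hat\mu_k-\mu)$ differs from $M_{(t,T)}$ by at most $3+|m+1-R|\lesssim B_R$ in variation norm. The constant 3 accounts for the first and last gaps. The set $(t,T)\setminus J'$ consists of at most two intervals, each of length at most $\min(R,6\ell)\le6B_R^2$. Apply (2.8) to these intervals and use $m\ge R/2$.

2\. We may assume that $J'$ is nonempty, so that $B_R=B$. For $x\le K$, the count $Y_{J'}(x)$ depends only on the arrivals in $J$.

Record the position of client $i$ if it lies in $J$, and a common symbol otherwise. Given $\mathcal F_k$, these records are independent. The total variation distance between the conditional and unconditional laws of the $i$-th record is the $i$-th term in (c). Couple the two laws optimally, client by client. Each disagreement changes $Y_{J'}(x)$ by at most 2. By Lemma 2.4,
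$$\big|E[Y_{J'}(x)\mid\mathcal F_k]-|J'|\bar\mu(x)\big|\le2KB+1.$$
Since $\varphi$ is $\mathcal F_k$-measurable, the claim follows from the bound (2.7) applied to the measure $E[M_{J'}\mid\mathcal F_k]$.

3\. We have $\varphi\ge-\|A\|$ and $\int_0^K\varphi\mu\le\int_0^KpF_3+\|A\|\lesssim1$. There are at most $m$ arrivals in $J'$, and $|J'|\le2m$. ∎

**Theorem 3.4.** *Under Assumption 2.1 there is a constant $C$ such that, for all $T\ge\sigma\ge3$ and all $\ell\ge\sigma$,*
$$d_{TV}(P_{\rm sch},P_{\rm ren})^2\le C(\log T)^C\left(\sigma^{-1/8}+\frac{\sqrt\ell+T\,P(\sigma|\xi_0|\ge\ell)}{\sigma}\right).$$
*In particular, the distance tends to zero as $\sigma\to\infty$, uniformly in each of the following ranges:*

- *$\sigma\le T\le\sigma^{p+1-\delta}$, if $E|\xi_0|^p<\infty$, where $p\ge2$ and $\delta>0$;*
- *$\sigma\le T\le\exp(\sigma^c)$ for a suitable $c>0$, if $Ee^{\gamma|\xi_0|}<\infty$ for some $\gamma>0$.*

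*Proof.* If $\sigma$ is bounded or $K>\sigma^{c_0}$, the inequality is trivial for large $C$. Otherwise the lemmas apply, and we use (3.2). On $G$ the initial state is regular. So (3.1) holds on $G$, and Lemmas 2.2 and 2.3 give
$$|\log Z_N|+|\log h(X_N)|\lesssim\sigma^{-1/2}.$$

Consider first the steps $k<N$ with $R_k<r$. Put $c_i=1+R\operatorname{var}_{[0,R]}g_i$. Since $g_i$ is a probability density on $(0,R)$, we have $g_i\le c_i/R$ and $1-\rho_i(x)\le c_i(1-x/R)$. Thus $p\le q\prod_ic_i$, and on $G$
$$\log\hat\mu_k(w_k)\le R\sum_{i\in\mathcal B}\operatorname{var}_{[0,R]}g_i+O^*(1/\sigma).$$
By (3.4) and (2.1), these steps contribute at most $O^*(r^3/\sigma)=O^*(\sigma^{-1/4})$ to (3.2).

For the other steps we use $\log y\le y-1$ and part 1 of Lemma 3.3. By part 3 and the Cauchy–Schwarz inequality,
$$E\Big[\mathbf 1_G\sum_k\Theta_k\Big]\le E\sum_k\Theta_k+CK^CE[n\mathbf 1_{G^c}]\le E\sum_k\Theta_k+e^{-cK}.$$
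We bound $E\sum_k\Theta_k$ by part 2. It remains to estimate the expected sum of $\Delta B_R/R$ over the steps with $R\ge r$. By (3.4) and Lemma 3.1, this is
$$\lesssim\frac B{\sigma T}+\int_r^\sigma R^{-3/2}\,dR+\int_\sigma^T\frac B{\sigma R}\,dR\lesssim\sigma^{-1/8}+\frac B\sigma.$$
This proves the inequality.

For the first range, take $\ell=\sigma^{2-\kappa}$ with $\kappa=\min(1,\delta/(2p))$. For the second, take $\ell=\sigma^{7/4}$. In both cases Markov's inequality completes the proof. ∎

## 4 Unordered interarrival times: the Poisson hypothesis and the queue

If the order is known, the schedule is detected as soon as $T\gg\sigma$. Indeed, by (2.2), the numbers of arrivals in the two halves of the window differ by $O_P(\sqrt\sigma)$. For uniform points the difference is of order $\sqrt T$.

Without the order, Theorem 3.4 reduces the problem to comparing $\mu$ with $e^{-x}$. By Lemma 2.2, this leads to Greenwood's statistic
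$$\Gamma=\frac1{2\sqrt n}\sum_{k=0}^N\left[\Big(\frac{nX_k}T\Big)^2-2\right].$$

**Theorem 4.1.** *Under Assumption 2.1, as $\sigma\to\infty$ and uniformly in $T\ge\sigma$,*
$$d_{TV}(P_{\rm sch},P_{\rm Poi})=2\Phi\left(\frac{\sqrt T}{2\sigma}\int f^2\right)-1+o(1).$$
*Suppose moreover that $a\sqrt T\to\theta<\infty$, and let $\alpha\in(0,1)$. Every sequence of tests on the unordered gaps with asymptotic level $\alpha$ under $P_{\rm Poi}$ has asymptotic power at most $\Phi(\Phi^{-1}(\alpha)+\theta)$ under $P_{\rm sch}$. The test that rejects when $\Gamma<\Phi^{-1}(\alpha)$ attains this bound.*

*Proof.* Passing to subsequences, we may assume that $a\sqrt T\to\theta\in[0,\infty]$.

Suppose that $\theta<\infty$. Then $T=O(\sigma^2)$, and Theorem 3.4 lets us replace $P_{\rm sch}$ by $P_{\rm ren}$. By (2.5), the likelihood ratio with respect to $P_{\rm Poi}$ is $\Lambda=Z_N^{-1}\prod_kh(X_k)$ when $Z_N>0$. By (2.2) and Lemma 2.3, $Z_N\to1$ in probability.

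We work under $P_{\rm Poi}$. Given $N$, we can write $X_k=TE_k/(n\bar E)$, where the $E_k$ are i.i.d. standard exponential variables with average $\bar E$. The factor $T/(n\bar E)$ is $1+O_P(T^{-1/2})$. Hence $\max_kX_k\le K$ with probability tending to 1, and the empirical distribution function of the $X_k$ is uniformly within $O_P(T^{-1/2})$ of $1-e^{-x}$.

A direct computation gives
$$\sum_kL(E_k)=n(1-\bar E)^2+\bar E^2\sqrt n\,\Gamma,\qquad\sum_kL(X_k)=n\Big(1-\frac Tn\Big)^2+\frac{T^2}{n^2}\sqrt n\,\Gamma.$$
The first identity shows that $\Gamma$ is asymptotically standard normal. The second gives $a\sum_kL(X_k)=\theta\Gamma+o_P(1)$.

Let $\chi=\log h+aL$. By Lemma 2.2, $\|\chi\|\lesssim\sigma^{-2}$ and
$$\chi=(h-1)+aL-\tfrac12a^2L^2+O^*(\sigma^{-3}).$$
Since $h-1$ and $L$ have mean zero under the exponential law, $\int_0^K\chi e^{-x}dx=-a^2/2+O^*(\sigma^{-3})$. Integration by parts against the empirical distribution function gives
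$$\sum_k\chi(X_k)=-\frac{na^2}2+O_P\big(K^C(T\sigma^{-3}+\sqrt T\sigma^{-2})\big)=-\frac{\theta^2}2+o_P(1).$$
Therefore
$$\log\Lambda=-\theta\Gamma-\theta^2/2+o_P(1).$$
The limit law of $\Lambda$ has mean 1, so $\Lambda$ is uniformly integrable. The distance $E(1-\Lambda)^+$ tends to $2\Phi(\theta/2)-1$. The power of the stated test tends to $\Phi(\Phi^{-1}(\alpha)+\theta)$, and the Neyman–Pearson lemma shows that this is optimal.

Suppose now that $\theta=\infty$. Here $T$ may be arbitrarily large, and we use the statistic $U=\#\{k:X_k>1\}$.

Under $P_{\rm sch}$ we have $U=Y_{(0,T)}(1)+O(1)$. The moment bounds of Lemma 2.4 hold for every $T$. Together with Lemma 2.2 for $K=1$, they give
$$EU=\frac Te\Big(1+\frac a2+O(\sigma^{-2})\Big)+O(1),\qquad\operatorname{Var}U=O(T).$$
Under $P_{\rm Poi}$,
$$E[U\mid N]=(N+1)(1-1/T)^N\le T/e+1.$$
Moreover $\operatorname{Var}(U\mid N)\le CN$, since moving one point changes $U$ by at most 2. As $aT\gg\sqrt T$, Chebyshev's inequality shows that the event $\{U>(1+a/4)T/e\}$ asymptotically separates the two laws. ∎

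The optimal test requires no knowledge of $f$ or $\sigma$. For standard Gaussian $\xi_i$ we have $a=1/(2\sqrt\pi\sigma)$. The limit formula then requires $T\approx136\,\sigma^2$ for level 5% and power 95%. At $\sigma=20$ this is about 54,000 arrivals, close to the size of the three-month Heathrow sample in [9].

We turn to congestion. Consider a first-come first-served queue with one server and service time 1, empty at time 0. This is the critical case of [7]. The longest wait among the clients arriving in $(0,T)$ is
$$\mathcal W=\max_{1\le j\le k\le N}\big[(k-j)-(\tau_k-\tau_j)\big].$$

**Corollary 4.2.** *Let $\sigma\to\infty$ and $T/\sigma\to\infty$, with $T$ in one of the ranges of Theorem 3.4, and let $\epsilon_\sigma\to0$. The PSRA process and the conditioned renewal process (2.5) can be coupled so that, with probability tending to 1, they have the same multiset of gaps and*
$$\mathcal W_{\rm sch}\le C\sqrt{\sigma\log T},\qquad\mathcal W_{\rm ren}\ge\epsilon_\sigma\sqrt T.$$
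*If $T=o(\sigma^2)$, the same holds with the conditioned Poisson process in place of the renewal process.*

*Proof.* Theorems 3.4 and 4.1 provide the couplings.

For PSRA, (2.2), (2.6) and a union bound over integer times show that, with probability tending to 1,
$$\sup_{s\le T}\big|N((0,s])-s\big|\le C\sqrt{\sigma\log T}.$$
This bounds $\mathcal W_{\rm sch}$.

For the other processes, take $k=\lfloor n/2\rfloor$. The pairs $(1,k)$ and $(k,N)$ in the definition of $\mathcal W$ give
$$\mathcal W\ge|\tau_k-k|-1-|N-T|.$$
Here $|N-T|=O_P(\sqrt\sigma)=o_P(\sqrt T)$. By Lemma 2.3, the conditional density of $\tau_k$ is at most $C/\sqrt T$ with probability tending to 1. The lower bound follows. ∎

## 5 Conclusions and open problems

A schedule changes the law of each gap slightly, and it correlates the gaps over a time $\sigma$. The correlation is what shortens the queue. In the ranges of Theorem 3.4, the unordered gaps reveal only the change in the law of one gap. So even an exact histogram that rejects the Poisson hypothesis cannot distinguish the short scheduled queue from the long renewal one.

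Three questions remain open. We do not know whether the distance in Theorem 3.4 tends to zero uniformly over all $T$; the exponent $1/8$ has not been optimized either. We have not treated the random cancellations of [7], for which conditioning on $\mathcal A_0$ affects the whole window. Finally, one could retain the order within runs of $b$ consecutive gaps. For $1\le b\le\sigma$ we expect the detection scale to be $\sigma^2/b$, but we have not proved this.
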